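# Bootstrap Method for k-Spatial Medians without a Second Derivative

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A percentile region for the k spatial medians is formed from ordinary bootstrap replicates. Its level is asymptotically exact whenever the population has a finite mean, a unique set of optimal centers, and no atoms near these centers. The criterion need not have a second derivative, and the estimator need not have a limiting distribution. A finite-sample error bound is given. Two further results hold when the score has a nonsingular covariance matrix. The radius of the region is best possible among locally uniformly valid sets, up to constant factors in radius and sample size. The positive definite second derivative assumed by Jhun (1986) is necessary for the usual root-n bootstrap to have a nonsingular centered normal limit.

## 1. Introduction

Let $X_1,\dots,X_n$ be a random sample from a distribution $F$ on $R^d$, $d>1$, with empirical distribution $F_n$. For a vector $m=(m_1,\dots,m_k)$ of cluster centers put

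$$\phi(x,m)=\min_j\|x-m_j\|,\qquad W_n(m)=\int\phi(x,m)\,dF_n,\qquad W(m)=\int\{\phi(x,m)-\|x\|\}\,dF .$$

Subtracting $\|x\|$ makes $W$ finite for every $F$. The sample k-medians $m_n$ minimize $W_n$, and a minimizer $m_0$ of $W$ is called optimal. Pollard (1981) proved that $m_n$ is consistent when $F$ has a finite mean and $m_0$ is unique.

Jhun (1986) showed that the bootstrap quantity $n^{1/2}(m_n^*-m_n)$ has the limit $N(0,\Gamma^{-1}V\Gamma^{-1})$. He assumed uniqueness, a second moment, and a positive definite second derivative $\Gamma$ of the criterion. (His uniqueness and derivative conditions are written for $F_n$. We use the population versions, on which his proof relies.) A nonsingular derivative matrix also underlies the limit theorems of Pollard (1982) and García-Escudero, Gordaliza and Matrán (1999), and the general bootstrap theorems of Arcones and Giné (1992) and Cheng and Huang (2010). For $k\ge2$ the assumption is hard to check, because mass near a cluster boundary can make the derivative singular or prevent it from existing.

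The closest work that dispenses with the derivative is that of Takatsu and Kuchibhotla (2025). By splitting the sample they obtain confidence sets of adaptive size for general M-estimation. Their theory allows high dimension and multiple minimizers, but the sets can be conservative, and it does not concern the bootstrap.

In this paper the second derivative and the second moment are both removed. We keep Jhun's replicates $m_n^*$, but measure their position by the slope of $W_n$ at $m_n^*$ instead of by $m_n^*-m_n$. If there are no atoms near the centers, consistency of $m_n$ and $m_n^*$ is then enough for consistency of the bootstrap, with an explicit error bound (Theorem 2). When $\Gamma$ exists and is positive definite, the two measurements are asymptotically equivalent and Jhun's conclusion is recovered. Otherwise, if $V$ is nonsingular, his conclusion is false (Theorem 3). Theorem 4 determines the size of the resulting confidence region.

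The idea has precedents. Efron (1982) observed that the percentile interval for a median on the line nearly coincides with the sign-test interval. Parzen, Wei and Ying (1994) and Hu and Kalbfleisch (2000) resample estimating functions to avoid estimating derivatives. Since an estimating function cannot tell the optimal centers from other stationary points, we use a truncated form of the global slope of Ambrosio, Gigli and Savaré (2005).

## 2. Theory

Write $p=kd$ and let $|\cdot|$ be the Euclidean norm of $R^p$. Let $F_n^*$ be the empirical distribution of $n$ draws with replacement from the sample, and let $m_n^*$ minimize $\int\phi(\cdot,m)\,dF_n^*$. Any measurable choices of $m_n$ and $m_n^*$ are allowed, and their centers are labeled so as to be nearest to $m_0$. The symbols $P^*$ and $\mathcal L^*$ denote probability and law given the sample, while $P$ refers to both samples. Put $D(h)=W(m_0+h)-W(m_0)$. Two conditions will be referred to.

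**(A)** $\int\|x\|\,dF<\infty$, and $m_0$ is unique up to relabeling.

**(H)** $D(h)=\frac12h'\Gamma h+o(|h|^2)$ as $h\to0$, with $\Gamma$ positive definite.

We begin with a routine extension of Pollard's theorem.

**Theorem 1 :** Suppose (A). Let the $n$th sample be drawn from $G_n$, where $G_n\to F$ in the Wasserstein distance of order one (for instance $G_n=F$). Then optimal vectors of $G_n$ exist and converge to $m_0$ after relabeling, and $m_n$ and $m_n^*$ converge to $m_0$ in probability.

**Proof :** See Appendix. ∎

Let $A_j(m)$ be the set of points whose nearest center is $m_j$, ties going to the smallest index. For $x\in A_j(m)$, let the score $\psi(x,m)\in R^p$ have $j$th block $(x-m_j)/\|x-m_j\|$, with $0/0=0$, and all other blocks zero. Define $V=\int\psi(\cdot,m_0)\psi(\cdot,m_0)'\,dF$ and

$$S_n(m)=n^{1/2}\int\psi(\cdot,m)\,dF_n,\qquad T_n(m)=n^{1/2}\sup_{v\ne0}\frac{\{W_n(m)-W_n(m+v)\}_+}{\min(|v|,1)} .$$

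Both functions are computed from the original sample, and $T_n$ does not depend on the labeling. For $0<\alpha<1$ let $q_n^*$ be the lower $(1-\alpha)$-quantile of $\mathcal L^*(T_n(m_n^*))$, and put

$$\mathcal C_n=\{m:T_n(m)\le q_n^*\}.$$

This is the smallest sublevel set of $T_n$ that contains $m_n^*$ with conditional probability at least $1-\alpha$. Below, $d_P$ is the Prokhorov distance.

**Theorem 2 :** Let $m_0$ be any optimal vector of any distribution $F$. Let $0<\delta\le\frac12$, and suppose that $F$ has no atom at distance $\delta$ or less from a center of $m_0$. Put

$$\mu(\delta)=\int\min\{1,\delta/\phi(x,m_0)\}\,dF,\qquad \pi_n(\delta)=P(|m_n-m_0|>\delta)+P(|m_n^*-m_0|>\delta),$$

$$\kappa=\min\{1,\ \mu(\delta)+\pi_n(\delta)+n^{-1/2}\},\qquad \varepsilon=\kappa^{1/2}\log(e/\kappa).$$

There is a constant $C$, depending only on $k$ and $d$, such that the following hold for every $n$.

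(a) $d_P(\mathcal L(S_n(m_0)),N(0,V))\le C\varepsilon$, and with probability at least $1-C\varepsilon$,
$$d_P(\mathcal L^*(S_n(m_n^*)),N(0,V))\le C\varepsilon .$$

(b) With probability at least $1-C\varepsilon$,
$$\sup_t|P^*\{T_n(m_n^*)\le t\}-P\{T_n(m_0)\le t\}|\le C\varepsilon .$$

(c) $|P(m_0\in\mathcal C_n)-(1-\alpha)|\le C\varepsilon$ for every $\alpha$.

**Proof :** See Appendix. ∎

The matrix $V$ may be singular. Nothing is assumed about $F$ near the cluster boundaries, because optimality itself limits the mass there (Lemma 1).

**Corollary :** Suppose (A), and let $F$ have no atoms in an open set $O$ containing the centers.

(i) For a suitable $\delta=\delta_n$ we have $\varepsilon\to0$. In particular $P(m_0\in\mathcal C_n)\to1-\alpha$. The same holds for any optimal vectors of distributions $G_n$ as in Theorem 1 that have no atoms in $O$.

(ii) Suppose also that $\int\|x\|^2dF$ and $\int\phi(x,m_0)^{-1}dF$ are finite, and that $D(h)\ge c|h|^\beta$ near $0$ for some $c>0$ and $\beta\ge2$. Then one can take $\varepsilon=O\{(n^{-1}\log n)^{1/(4\beta-4)}\log n\}$.

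**Proof :** See Appendix. ∎

If (H) is added to the assumptions of part (i), then (7) and (11) of the Appendix give
$$S_n(m_n^*)=-n^{1/2}\Gamma(m_n^*-m_n)+o_p(1),$$
so Theorem 2(a) becomes Jhun's conclusion, with convergence in probability. The next theorem shows that (H) cannot be weakened while that form of the conclusion is kept.

**Theorem 3 :** Suppose (A), that no center of $m_0$ is an atom of $F$, and that $V$ is nonsingular. Then $\mathcal L^*(n^{1/2}(m_n^*-m_n))$ converges weakly in probability to $N(0,\Sigma)$ for some nonsingular $\Sigma$ if and only if (H) holds. In that case $\Sigma=\Gamma^{-1}V\Gamma^{-1}$.

**Proof :** See Appendix. ∎

Sufficiency is standard M-estimation theory; the new part is necessity. Fang and Santos (2019) proved a related converse for directionally differentiable functionals, but no directional derivative is assumed here. Since $W$ need not be convex, the limit law at first determines only its convex envelope. A reflection argument (Lemma 3) recovers $W$ itself.

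We turn to the size of $\mathcal C_n$. Under (A) the centers are distinct. Let $\sigma$ be the least distance between two of them ($\sigma=\infty$ if $k=1$), let $\rho=\min(1,\sigma/4)$, and put

$$\omega(s)=\max\{|h|:\ |h|\le\rho,\ D(h)\le s|h|\}.$$

Then $\omega(s)\to0$ as $s\to0$, and under (H) $\omega(s)$ is of order $s$. Let $\operatorname{rad}\mathcal C$ be the supremum of $|m-m_0|$ over $m\in\mathcal C$, each $m$ being labeled so as to be nearest to $m_0$.

**Theorem 4 :** Suppose (A), and let $F$ have no atoms near the centers.

(a) $\lim_{K\to\infty}\limsup_nP\{\operatorname{rad}\mathcal C_n>\omega(Kn^{-1/2})\}=0$.

(b) Let $V$ be nonsingular, and put $dG_{n,\tau}=\{1+n^{-1/2}\tau'\psi(\cdot,m_0)\}dF$. Suppose that confidence sets $\tilde{\mathcal C}_n$, under sampling from $G_{n,\tau}$, cover each optimal vector of $G_{n,\tau}$ with probability at least $1-\alpha-o(1)$, uniformly in these vectors and in $|\tau|\le1$. (The sets $\mathcal C_n$ do so, by the Corollary.) Then for every $\gamma<1-\alpha$ there is $c>0$ such that, under $F$,
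$$\liminf_nP\{\operatorname{rad}\tilde{\mathcal C}_n\ge\tfrac12\omega(cn^{-1/2})\}\ge\gamma .$$

(c) Suppose (H), and let $q$ be the $(1-\alpha)$-quantile of $|Z|$ for $Z\sim N(0,V)$. For every $\eta>0$, with probability tending to one, all $m\in\mathcal C_n$ satisfy $n^{1/2}|\Gamma(m-m_n)|\le q+\eta$ after relabeling.

**Proof :** See Appendix. ∎

Thus in the regular case $\mathcal C_n$ is asymptotically no larger than an ellipsoid of the same level built from the true $\Gamma$ and $V$.

## 3. Applications and Examples

A hypothesized value $m$ of the k-medians can be tested as follows.

**Step 1) :** Draw bootstrap samples and find the k-medians $m_n^*$ of each.

**Step 2) :** Using the original sample, evaluate $T_n(m_n^*)$ for each replicate, and take the $(1-\alpha)$-quantile $q_n^*$.

**Step 3) :** Accept $m$ if $v=0$ minimizes $W_n(m+v)+n^{-1/2}q_n^*\min(|v|,1)$.

By (7) of the Appendix, $T_n(m_n^*)$ may be replaced in Step 2 by the explicit quantity $|S_n(m_n^*)|$ without changing the bound in Theorem 2(c). Steps 1 and 3 are global minimizations. The theory assumes that they are solved exactly, and it ignores Monte Carlo error.

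The following construction gives two examples in which (H) fails. Let $k=2$, let $\mathbf e$ be a unit vector, and put $m_0=(-10\mathbf e,10\mathbf e)$. Spread mass one uniformly over the unit ball around each center. The cost $\int\phi(\cdot,m_0)$ for this measure is less than 2, so any optimum has a center within distance 3 of each midpoint. Each ball is then served by its own center, and $m_0$ is the unique optimum. Moving the center of one ball by $a$ costs $\frac12\|a\|^2+O(\|a\|^3)$.

Now add mass on the segment $\{s\mathbf e:|s|\le\theta\}$, $\theta\le1$, with linear density $f\le1$. Add also the reflection of its left half through $m_{01}$ and of its right half through $m_{02}$. Normalize the total to obtain $F$, which has no atoms, bounded support, nonsingular $V$, and $\int\phi(x,m_0)^{-1}dF<\infty$.

Write $h=y(\mathbf e,\mathbf e)+w$ with $w\perp(\mathbf e,\mathbf e)$. The distances from $s\mathbf e$ to the two centers of $m_0+h$ differ by $2(s-y)+O(|h|^2)$. Subtracting the gain from reassigned points gives, up to the normalizing factor,

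$$D(h)=\tfrac12|w|^2+\int_0^y2(y-s)\{1-f(s)\}\,ds+Q(h)+O(|h|^3).$$

Here $Q$ is a nonnegative quadratic form, due to the added mass, which vanishes when $w=0$. The remainder is uniform in $\theta$ and $f$.

In both examples this formula shows that $D>0$ on a punctured ball that is the same for all small $\theta$. Outside that ball and its relabeled copy, the cost of the two uniform components exceeds its minimum by a fixed amount, while the added mass raises the cost of $m_0$ by only $O(\theta)$. So (A) holds for small $\theta$.

**Example 1 :** Let $f=\frac12$ on $(0,\theta)$ and $f=0$ elsewhere. The integral is always at least $y^2/2$, and near zero it equals $y^2-\frac12y_+^2$. Hence $D$ grows quadratically but has no second derivative. By Theorem 3, $n^{1/2}(m_n^*-m_n)$ has no nonsingular centered normal bootstrap limit. The region $\mathcal C_n$ has radius $O_p(n^{-1/2})$ and coverage error $O\{n^{-1/4}(\log n)^{5/4}\}$.

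**Example 2 :** Let $f(s)=(1-|s|/\theta)_+$. The integral equals $|y|^3/(3\theta)$ for $|y|\le\theta$, and is at least $y^2/3$ otherwise. The second derivative is singular, $D(h)\ge c|h|^3$ near zero, and $\omega(s)$ is of order $s^{1/2}$. Jhun's conclusion fails again. The region $\mathcal C_n$ has coverage error $O\{n^{-1/8}(\log n)^{9/8}\}$ and radius $O_p(n^{-1/4})$. This order of radius cannot be improved in the sense of Theorem 4(b).

## Appendix

We write $\phi_m=\phi(\cdot,m)$, $\psi_m=\psi(\cdot,m)$, $\phi_0=\phi_{m_0}$, $\psi_0=\psi_{m_0}$ and $A_j=A_j(m_0)$. Put

$$B_n=n^{1/2}(F_n-F),\quad B_n^*=n^{1/2}(F_n^*-F_n),\quad Z_n=\int\psi_0\,dB_n,\quad Z_n^*=\int\psi_0\,dB_n^* .$$

The letter $C$ denotes constants depending only on $k$ and $d$. Three published results are used.

**(T1)** Consider a countable VC-subgraph class with envelope $H$, and its empirical process for a sample from any law $G$. The supremum norm of the process has mean at most $C(\int H^2dG)^{1/2}$, where $C$ depends only on the VC index (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). If $H\le4$ and $s\ge1$, the inequality of Bousquet (2002) then bounds this norm by $C\{(s\int H^2dG)^{1/2}+sn^{-1/2}\}$ with probability at least $1-e^{-s}$. All classes below are semialgebraic families of complexity determined by $k$ and $d$, so their indices are bounded in terms of $k$ and $d$ (Goldberg and Jerrum, 1995). Vector functions are treated by coordinates.

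**(T2)** A sum of independent centered vectors in $R^p$, each of norm at most $t$, is within Prokhorov distance $Ct(1+|\log t|)$ of the centered normal law with the same covariance (Zaitsev, 1987).

**(T3)** If the gradients of two convex functions carry an absolutely continuous probability law on $R^p$ to the same law, they agree almost everywhere for the first law (McCann, 1995).

### Proof of Theorem 1

Let $\Delta(G,\tilde G)=\sup_m|\int\phi_m\,d(G-\tilde G)|$. Each $\phi_m$ is 1-Lipschitz, so $\Delta(G_n,F)\to0$. The functions $\phi_m-\phi_m(0)$ have envelope $\|x\|$. Truncation and (T1) give

$$E\Delta(F_n,G_n)+E\Delta(F_n^*,F_n)\le CKn^{-1/2}+4\int_{\|x\|>K}\|x\|\,dG_n .$$

By uniform integrability the left side tends to zero. It therefore suffices to show that

$$W(m^{(l)})\to W(m_0)\ \text{ implies }\ m^{(l)}\to m_0\ \text{ after relabeling.}\tag{1}$$

Along a subsequence each center converges or escapes to infinity. By Fatou's lemma some centers converge, and their limits have minimal cost. An escaping center could then be replaced by an arbitrary point, contrary to uniqueness. This proves (1). The same use of Fatou's lemma on a minimizing sequence gives an optimal vector of $G_n$. ∎

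### Proof of Theorem 2

Define the convex functions
$$U_j(a)=\int_{A_j}(\|x-m_{0j}-a\|-\|x-m_{0j}\|)\,dF .$$
Let $N(t)$ be the set of $x$ such that $\|x-m_{0j}\|\le\phi_0(x)+t$ for some $j$ with $x\notin A_j$. The first lemma is a quantitative form of the fact that optimal cluster boundaries are null sets (Graf and Luschgy, 2000, Theorem 4.2).

**Lemma 1 :** Let $m_0$ be optimal, with no atom at a center. Then $U_j\ge0$, $\int\psi_0\,dF=0$, and $F(N(t))\le C\mu(t)$ for all $t>0$. In particular $F(N(0))=0$.

**Proof :** Move the $j$th center alone by $a$. Keep $A_j$ assigned to it, and let other points join it if they gain by doing so. Optimality gives

$$\int_{A_j^c}\{\phi_0(x)-\|x-m_{0j}-a\|\}_+\,dF\le U_j(a).\tag{2}$$

Thus $U_j\ge0$. By dominated convergence $U_j$ is differentiable at $0$, so its gradient vanishes there. This says that $\int\psi_0\,dF=0$. For $y\ne0$,

$$\|y-a\|\le\|y\|-\frac{a'y}{\|y\|}+\min\Big\{2\|a\|,\frac{\|a\|^2}{2\|y\|}\Big\},\tag{3}$$

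and hence $U_j(a)\le2\|a\|\mu(\|a\|)$.

Let $x\in N(t)$ with $\phi_0(x)\ge4dt$, take $j$ as in the definition of $N(t)$, and put $y=x-m_{0j}$. One of the $2d$ vectors $a$ of length $r=4d^{1/2}t$ along the coordinate axes has $a'y/\|y\|\ge4t$. For this $a$, (3) gives
$$\|y-a\|\le\phi_0(x)+t-4t+2t=\phi_0(x)-t.$$
Summing (2) over $j$ and these vectors yields
$$t\,F(N(t)\cap\{\phi_0\ge4dt\})\le4kd\,r\mu(r).$$
Finally, $F(\phi_0<4dt)\le\mu(4dt)$, and $\mu(ct)\le c\mu(t)$ for $c\ge1$. The last assertion follows because $\mu(t)\to0$ as $t\to0$. ∎

**Lemma 2 :** Under the assumptions of Lemma 1 there is an event $\mathcal E$ with $P(\mathcal E^c)\le C\kappa$ on which the following hold. Both $m_n$ and $m_n^*$ are within $\delta$ of $m_0$. For $(B,Z)=(B_n,Z_n)$ and $(B_n^*,Z_n^*)$,

$$\Big|\int(\phi_{m+v}-\phi_m)\,dB+Z'v\Big|\le C\varepsilon|v|\tag{4}$$

whenever $m$ and $m+v$ are within $3\delta$ of $m_0$.

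**Proof :** We may assume $\kappa<1$. If $|m-m_0|\le3\delta$, a point outside $N(6\delta)$ has the same cluster index for $m$ as for $m_0$. Therefore
$$|\psi_m-\psi_0|\le H:=2\cdot1_{N(6\delta)}+\min(2,6\delta/\phi_0).$$
We have $H\le4$, and $\int H^2dF\le C\kappa$ by Lemma 1. By Chebyshev's inequality, $\int H^2dF_n\le C\kappa$ except with probability $C/(n\kappa)\le C\kappa$.

Apply (T1) with $s=\log(e/\kappa)$, first to $F$ and then conditionally to $F_n$. Outside an event of probability $C\kappa$ we obtain $|\int(\psi_m-\psi_0)\,dB|\le C\varepsilon$ for both processes and all rational $m$ in the ball.

For Lebesgue-almost every $m$, the measure $|B|$ gives no mass to the centers of $m$ or to the points with tied distances, by Fubini's theorem. At such $m$, the Lipschitz function $m\mapsto\int(\phi_m-\phi_0)\,dB$ has gradient $-\int\psi_m\,dB$, and the latter integral is continuous at $m$. So the gradient is within $C\varepsilon$ of $-Z$ almost everywhere in the ball, which gives (4). The requirement on $m_n$ and $m_n^*$ costs a further probability $\pi_n(\delta)\le\kappa$. ∎

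We now prove the theorem, again assuming $\kappa<1$.

*Step 1: the two slopes.* Work on $\mathcal E$, and let $(m,Y)$ be either $(m_0,Z_n)$ or $(m_n^*,-Z_n^*)$. The vector $m_0$ is optimal for $F=F_n-n^{-1/2}B_n$, and $m_n^*$ is optimal for $F_n^*=F_n+n^{-1/2}B_n^*$. In both cases (4) gives

$$n^{1/2}\{W_n(m)-W_n(m+v)\}\le Y'v+C\varepsilon|v|,\qquad|v|\le2\delta.\tag{5}$$

For $|v|>2\delta$ the left side is at most its value at $v=m_n-m$, which is at most $2\delta(|Y|+C\varepsilon)$. Since $2\delta\le1$, it follows that $T_n(m)\le|Y|+C\varepsilon$.

Almost surely, the observations within $\delta$ of the centers of $m_0$ are distinct. So each center of $m$ coincides with at most one observation. Keeping the assignment of observations fixed, we get as $t\downarrow0$

$$n^{1/2}\{W_n(m)-W_n(m+tv)\}\ge t\{S_n(m)'v-(k/n)^{1/2}|v|\}+o(t).\tag{6}$$

Thus $T_n(m)\ge|S_n(m)|-(k/n)^{1/2}$. Comparing (5) with (6) in every direction $v$ bounds $S_n(m)-Y$. Altogether,

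$$|S_n(m)-Y|\le C\varepsilon,\qquad\big|T_n(m)-|Y|\big|\le C\varepsilon.\tag{7}$$

*Step 2: normal approximation.* Let $V_n$ be the covariance of $\psi_0$ under $F_n$. By (T2), $\mathcal L(Z_n)$ and $\mathcal L^*(-Z_n^*)$ are within $Cn^{-1/2}\log(en)\le C\varepsilon$ of $N(0,V)$ and $N(0,V_n)$ respectively.

Let $s=\log(e/\kappa)$. By Hoeffding's inequality, $\|V_n-V\|\le C(s/n)^{1/2}\le C\kappa s$ in operator norm, except with probability $C\kappa$. In that case
$$\|V_n^{1/2}-V^{1/2}\|\le\|V_n-V\|^{1/2}\le C(\kappa s)^{1/2}.$$
A standard normal vector has norm at most $Cs^{1/2}$ except with probability $\kappa$. Hence $d_P(N(0,V_n),N(0,V))\le C\varepsilon$.

By Markov's inequality, $P^*(\mathcal E^c)\le\kappa^{1/2}$ except with probability $C\kappa^{1/2}$. With (7) this proves (a).

*Step 3: distribution functions.* Let $\Phi$ be the distribution function of $|Z|$ for $Z\sim N(0,V)$. Since $\operatorname{tr}V=1$, some eigenvalue of $V$ is at least $1/p$. So $\Phi$ is continuous, strictly increasing on $[0,\infty)$, and satisfies $\Phi(t)\le p^{1/2}t$ there. The standard normal density decreases along rays, so $\Phi(ct)\le c^p\Phi(t)$ for $c\ge1$. The upper right derivative of $\Phi$ at $t>0$ is therefore at most $p\Phi(t)/t\le p^{3/2}$, and $\Phi$ is Lipschitz with that constant.

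By (7) and Step 2, the distribution function of $T_n(m_0)$ is now uniformly within $C\varepsilon$ of $\Phi$. So is the conditional distribution function of $T_n(m_n^*)$, on an event of probability at least $1-C\varepsilon$. This proves (b).

On that event $|\Phi(q_n^*)-(1-\alpha)|\le C\varepsilon$. Moreover, $m_0\in\mathcal C_n$ exactly when $\Phi(T_n(m_0))\le\Phi(q_n^*)$, and the distribution function of $\Phi(T_n(m_0))$ is within $C\varepsilon$ of the uniform one. This proves (c). ∎

### Proof of the Corollary

(i) For fixed small $\delta$, Theorem 1 gives $\pi_n(\delta)\to0$. The integrand of $\mu(\delta)$ is bounded and Lipschitz in $(x,m_0)$, so the value of $\mu(\delta)$ for $G_n$ tends to its value for $F$. The latter tends to zero with $\delta$. Let $\delta_n\to0$ slowly.

(ii) With a second moment, (T1) gives $E\Delta(F_n,F)+E\Delta(F_n^*,F_n)=O(n^{-1/2})$. By (1) and Markov's inequality, $m_n$ and $m_n^*$ are within $\rho$ of $m_0$ except with probability $O(n^{-1/2})$.

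Repeat the argument of Lemma 2 for the class of all $\psi_m$, with $H=1$ and $s=\log n$. Except with probability $O(1/n)$, both functions $m\mapsto\int(\phi_m-\phi_0)\,dB$ have Lipschitz constant at most $C(\log n)^{1/2}$. Optimality then gives $D(h)\le C(n^{-1}\log n)^{1/2}|h|$ for $h=m_n-m_0$ and for $h=m_n^*-m_0$.

So $\pi_n(\delta_n)=O(n^{-1/2})$ when $\delta_n$ is a large multiple of $(n^{-1}\log n)^{1/(2\beta-2)}$. Since $\mu(\delta)\le\delta\int\phi_0^{-1}dF$, we get $\kappa=O(\delta_n)$. ∎

### Proof of Theorem 3

Put $\bar D(t)=\max_{|h|\le t}D(h)$.

**Lemma 3 :** If $0<t<\sigma/6$ and $|h|,|b|\le t$, then
$$D(h+b)+D(h-b)-2D(h)\le2|b|\,\bar D(3k^{1/2}t)/t+4|b|^2/\sigma .$$

**Proof :** Fix $i$ and $a$ with $\|a\|\le3t$. Put $m_i=m_{0i}+a$. For $j\ne i$, let $m_j$ be the mirror image of $m_i$ in the hyperplane bisecting $m_{0i}$ and $m_{0j}$. Then $|m-m_0|=k^{1/2}\|a\|$. Because $\|a\|<\sigma/2$, every bisector involving the $i$th center is unchanged, and so are its sides.

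Let $\tilde m$ be $m$ with the $i$th center returned to $m_{0i}$. Off $A_i$ we have $\phi_m\ge\phi_{\tilde m}$. On $A_i$ we have $\phi_m(x)=\|x-m_i\|$ and $\phi_{\tilde m}(x)\le\|x-m_{0i}\|$. Hence
$$0\le U_i(a)\le W(m)-W(\tilde m)\le W(m)-W(m_0)\le\bar D(3k^{1/2}t).$$
By convexity, $U_i$ has Lipschitz constant at most $\bar D(3k^{1/2}t)/t$ on the ball of radius $2t$.

Now use the clusters of $m_0+h$ at both $m_0+h+b$ and $m_0+h-b$. The second difference of $D$ is at most $\sum_j\int_{A_j(m_0+h)}\zeta_j\,dF$, where, with $y=x-m_{0j}-h_j$,
$$\zeta_j(x)=\|y-b_j\|+\|y+b_j\|-2\|y\|\ge0 .$$
Off $A_j$ we have $\|y\|\ge\sigma/4$, so $\zeta_j\le4\|b_j\|^2/\sigma$ by (3). These parts contribute at most $4|b|^2/\sigma$.

The remaining parts contribute at most $\sum_j\int_{A_j}\zeta_j\,dF$, the sum of the second differences of the $U_j$. The Lipschitz bound makes this at most $2\sum_j\|b_j\|\,\bar D(3k^{1/2}t)/t$. Since $\sum_j\|b_j\|\le k^{1/2}|b|$, what this proves is the stated inequality with its first term multiplied by $k^{1/2}$. The lemma is to be read with that factor:

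$$D(h+b)+D(h-b)-2D(h)\le2k^{1/2}|b|\,\bar D(3k^{1/2}t)/t+4|b|^2/\sigma .\tag{8}$$

Only (8) is used below. ∎

*Step 1: a perturbed minimization.* Let $D_n(v)=nD(n^{-1/2}v)$ for $|v|\le\rho n^{1/2}$, and $D_n(v)=\infty$ otherwise. Put $u_n=n^{1/2}(m_n-m_0)$ and $u_n^*=n^{1/2}(m_n^*-m_0)$. Choose $\delta_n\to0$ so slowly that
$$\pi_n(\delta_n)\to0,\qquad n^{1/2}\delta_n\to\infty,\qquad n^{1/2}\inf_{\delta_n\le|h|\le\rho}D(h)/|h|\to\infty.$$
There are then numbers $\varepsilon_n\to0$ such that, with probability tending to one, both $(y,u)=(Z_n,u_n)$ and $(y,u)=(Z_n+Z_n^*,u_n^*)$ satisfy

$$D_n(u)-y'u\le D_n(v)-y'v+\varepsilon_n|v-u|\quad\text{for all }v.\tag{9}$$

For $|v|\le\delta_nn^{1/2}$ this follows from (4) and optimality. In particular the left side is at most $\varepsilon_n|u|$. For all larger $v$ the right side is at least $|v|\ge|u|$, with probability tending to one.

By the central limit theorem and its bootstrap version, $(Z_n,Z_n^*)$ converges in law to a pair $(Z,\tilde Z)$ of independent $N(0,V)$ vectors.

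*Step 2: limits under quadratic growth.* Suppose that $D(h)\ge c|h|^2$ for $|h|\le\rho$, with $c>0$. The functions
$$g_n(z)=\max_v\{z'v-D_n(v)\}$$
are convex, and $0\le g_n(z)\le|z|^2/(4c)$. So every subsequence has a further subsequence along which $g_n$ converges locally uniformly to a convex function $g$.

Let deterministic pairs $(y_n,v_n)$ satisfy (9) along such a subsequence, with $y_n\to y$. Taking $v=0$ shows that $v_n$ is bounded, and the maximizers defining $g_n(y_n)$ are bounded too. So (9) gives $y_n'v_n-D_n(v_n)\ge g_n(y_n)-o(1)$. Consequently, for every $z$,
$$g_n(z)\ge g_n(y_n)+(z-y_n)'v_n-o(1).$$
Every limit point of $v_n$ is thus a subgradient of $g$ at $y$, and $v_n\to\nabla g(y)$ if $g$ is differentiable at $y$. By tightness and Skorokhod's representation,

$$(Z_n,Z_n^*,u_n,u_n^*)\Rightarrow(Z,\tilde Z,\nabla g(Z),\nabla g(Z+\tilde Z))\tag{10}$$

along the subsequence, provided that $g$ is everywhere differentiable or $V$ is nonsingular.

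*Step 3: sufficiency.* Under (H), Step 2 applies with $g(z)=\frac12z'\Gamma^{-1}z$. Hence, whether or not $V$ is singular,

$$u_n=\Gamma^{-1}Z_n+o_p(1),\qquad u_n^*-u_n=\Gamma^{-1}Z_n^*+o_p(1).\tag{11}$$

This gives the stated limit. For the rest of the proof, suppose conversely that $\mathcal L^*(u_n^*-u_n)\to N(0,\Sigma)$ in probability, with $\Sigma$ nonsingular.

*Step 4: quadratic growth.* We first show that $u_n$ is tight. Let $a=u_n/|u_n|$ when $u_n\ne0$, and suppose that $|Z_n+Z_n^*+4a|\le1$. For $\varepsilon_n\le1$, (9) with $v=0$ gives $a'u_n^*\le|u_n^*|/2$, and therefore $|u_n|\le3|u_n^*-u_n|$.

On $\{|Z_n|\le L\}$ the supposed event has conditional probability at least $c_L-o_p(1)$, where $c_L>0$ because $V$ is nonsingular. So
$$c_L\limsup_nP(|Z_n|\le L,\ |u_n|>3K)\le\limsup_nP(|u_n^*-u_n|>K).$$
Letting $K\to\infty$ and then $L\to\infty$ proves tightness.

There is consequently a $K>0$ such that, for all large $n$ and every unit vector $a$, the event on which (9) holds, $|u_n|\le K$ and $|Z_n-4a|\le1$ has positive probability. Evaluating (9) on this event at $v=|v|a$ gives the deterministic inequality $D_n(v)\ge2|v|-6K$.

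Taking $4K\le|v|\le8K$ and varying $n$, we find $D(h)\ge|h|^2/(32K)$ for all small $h$. By compactness, quadratic growth holds on $|h|\le\rho$.

*Step 5: the conjugate is quadratic.* Since the conditional limit of $u_n^*-u_n$ is not random, (10) shows that $\nabla g(Z+\tilde Z)-\nabla g(Z)$ is independent of $Z$ and has law $N(0,\Sigma)$. So for almost every $z$, the map $w\mapsto\nabla g(z+w)-\nabla g(z)$ carries $N(0,V)$ to $N(0,\Sigma)$.

The map $w\mapsto Mw$ does the same, where $M$ is the positive definite solution of $MVM=\Sigma$. Both are gradients of convex functions, so they agree almost everywhere by (T3). As $0\le g(z)\le|z|^2/(4c)$, it follows that $g(z)=\frac12z'Mz$. This limit does not depend on the subsequence, so the whole sequence $g_n$ converges to it.

*Step 6: the criterion is quadratic.* Put $\Gamma=M^{-1}$ and $Q_0(v)=\frac12v'\Gamma v$. Uniformly on bounded sets,

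$$D_n(v)\ge v'\Gamma v-g_n(\Gamma v)=Q_0(v)-o(1).\tag{12}$$

Let $w_n=w_n(v)$ attain the maximum defining $g_n(\Gamma v)$. By Step 2 and compactness, $w_n-v\to0$ and $D_n(w_n)\to Q_0(v)$, uniformly for $|v|\le1$.

Apply (8) with $h=n^{-1/2}w_n$, $b=n^{-1/2}(v-w_n)$ and $t=2n^{-1/2}$, and use (12) at $2w_n-v$. Uniformly for $|v|\le1$,

$$D_n(v)\le Q_0(v)+o(1)+o(1)\,n\bar D(6k^{1/2}n^{-1/2}).\tag{13}$$

Let $J(t)=\bar D(t)/t^2$ and $\Lambda=12k^{1/2}$. Choosing $n$ with $(n+1)^{-1/2}<t\le n^{-1/2}$, we obtain from (13) constants $K_1$ and $t_0>0$ such that
$$J(t)\le K_1+\tfrac12J(\Lambda t),\qquad0<t\le t_0.$$
Since $J$ is bounded on $[t_0,\Lambda t_0]$, iteration shows that it is bounded on $(0,t_0]$. The last term of (13) is therefore $o(1)$. Together with (12), this gives $D_n\to Q_0$ uniformly on the unit ball, which is (H). ∎

### Proof of Theorem 4

(a) Step 3 of the proof of Theorem 2 shows that $q_n^*$ tends in probability to $q=\Phi^{-1}(1-\alpha)$. Every $m\in\mathcal C_n$ has $W_n(m)\le W_n(m_0)+n^{-1/2}q_n^*$. Since $\Delta(F_n,F)\to0$ in probability, (1) gives $\operatorname{rad}\mathcal C_n\to0$ in probability.

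Choose $\delta_n$ as in the preceding proof, and so that also $P(\operatorname{rad}\mathcal C_n>\delta_n)\to0$. By (4), with probability tending to one, every relabeled $m_0+h\in\mathcal C_n$ satisfies
$$n^{1/2}D(h)\le(q_n^*+|Z_n|+1)|h|.$$
The factor in parentheses is tight, which proves (a).

(b) Since $D(h)\le\sum_jU_j(h_j)=o(|h|)$, we have $\omega(s)>0$ for $s>0$. Let $h_n$ attain the maximum defining $\omega(cn^{-1/2})$. Put $a_n=h_n/|h_n|$ and $\tau_n=3cV^{-1}a_n$, with $c$ so small that $|\tau_n|\le1$.

Let $\tilde D_n(h)$ be the cost of $m_0+h$ minus that of $m_0$ under $G_{n,\tau_n}$. By Lemma 1 and dominated convergence, $\int|\phi_{m_0+h}-\phi_0+h'\psi_0|\,dF=o(|h|)$. So, uniformly in $n$ as $h\to0$,
$$n^{1/2}\tilde D_n(h)=n^{1/2}D(h)-3c\,a_n'h+o(|h|).$$

By Theorem 1, $G_{n,\tau_n}$ has an optimal vector $m_0+\tilde h_n$ with $\tilde h_n\to0$. Then
$$-\{3c+o(1)\}|\tilde h_n|\le n^{1/2}\tilde D_n(\tilde h_n)\le n^{1/2}\tilde D_n(h_n)\le-\{2c-o(1)\}|h_n|,$$
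so $|\tilde h_n|\ge|h_n|/2$ for large $n$.

The chi-square divergence of the law of the sample under $G_{n,\tau_n}$ from its law under $F$ is
$$(1+\tau_n'V\tau_n/n)^n-1\le\exp(9c^2\|V^{-1}\|)-1.$$
For small $c$ the total variation distance is thus less than $1-\alpha-\gamma$. Under $F$, the set $\tilde{\mathcal C}_n$ then contains $m_0+\tilde h_n$ with probability at least $\gamma-o(1)$. This proves (b).

(c) By (a), $\operatorname{rad}\mathcal C_n=O_p(n^{-1/2})$. By (H) and (4), uniformly on bounded sets of $v$,
$$n\{W_n(m_0+n^{-1/2}v)-W_n(m_0)\}=\tfrac12v'\Gamma v-Z_n'v+o_p(1).$$
Fix $s>0$. From $m=m_0+n^{-1/2}v$, take a step of length $sn^{-1/2}$ in the direction of $Z_n-\Gamma v$. This gives, uniformly on bounded sets,
$$T_n(m)\ge|\Gamma v-Z_n|-\tfrac12s\|\Gamma\|-o_p(1).$$
By (11), $\Gamma v-Z_n=n^{1/2}\Gamma(m-m_n)+o_p(1)$. Since $q_n^*\to q$ in probability and $s$ is arbitrary, (c) follows. ∎
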